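# Limits of Continuous Optimization-Based Drift Counteraction Optimal Control: A Local Dichotomy and a Spacecraft Case Study

Claude

*Autonomous unpublished manuscript*

## Nomenclature

| Symbol | Meaning |
|---|---|
| $A,B$ | linearization of the dynamics at the origin |
| $\mathbb B$ | closed unit ball of the maximum norm $\lvert\cdot\rvert$ |
| $d$ | number of states minus number of inputs, $n-m$ |
| $E,F$ | coefficients of the linearized transition equation |
| $L$ | length of one constraint block, $8n+2$ |
| $N$ | horizon length |
| $P$ | $d\times n$ matrix with $\ker P=\operatorname{range}B$ |
| $p,q$ | first- and second-order terms of the transition equation |
| $\mathcal R$ | set of admissible state transitions near the origin |
| $U,\ X(k)$ | control set and state constraint set |
| $\theta$ | base of the exponential weights |
| $\kappa,\ \kappa^*$ | time-before-exit and its maximum |
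| $\Theta=(\phi,\vartheta,\psi)$ | roll, pitch and yaw angles |
| $\omega,\ \nu$ | body angular velocity and wheel spin rates |

## I. Introduction

Drift counteraction optimal control (DCOC) seeks inputs that keep a system within its constraints for as long as possible. In discrete time it can be posed as a mixed-integer program [1]. Building on a weighting idea from minimum-time control [2], Tang, Li, Zidek and Kolmanovsky [3] replaced the integer variables by exponentially weighted slacks and allowed time-varying constraints. Under second-order and sensitivity assumptions, they showed that global minimizers of the resulting nonlinear program (NLP) maximize the *time-before-exit*.

NLP solvers return local minimizers. The computational guarantee therefore rests on Theorem 2 of [3], by which local minimizers are global under a star-shapedness assumption. The concrete class given there for this assumption consists of linear dynamics with convex constraints, whereas the application is a nonlinear spacecraft. One may hope that the guarantee extends to nonlinear systems at least in a high-precision regime, where the state stays close to an equilibrium.

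This paper determines how far such an extension can go. We fix a smooth system with an equilibrium at which it is linearly controllable. We require at least two more states than inputs, and that the input be determined by the state transition near the equilibrium. The constraints are time-varying convex polytopes in a small neighborhood of the equilibrium. We call the system *projective* if its transitions are described by equating two linear-fractional maps, and prove the following.

1. For a projective system, an exponentially weighted linear program (LP) solves DCOC exactly. With rational data, DCOC is solvable in polynomial time.
2. For **every** other such system, there is a family of instances with $\kappa^*=N$ on which **every** exact formulation that is continuous in the data, with compact feasible sets, has spurious local minimizers. On some of these instances it has $2^{\Omega(N)}$ local minimizers that exit within a number of steps independent of $N$. This includes the NLP of [3] for every $\theta$.
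3. If a nonprojective system can be evaluated in polynomial time, then for each fixed $M$ it is NP-hard to distinguish $\kappa^*=N$ from $\kappa^*<N^{1/M}$. The hard instances use exponentially thin polytopes.

For example, both lower bounds hold for the system $(x_1,x_2,x_3)\mapsto(x_2+cx_3^2,\,x_3,\,u)$ with any rational $c\ne0$. They also hold for the spacecraft model of [3] in two settings: three wheels with unconstrained wheel speeds, and two wheels with zero external torque and zero total momentum.

The closest earlier results concern constraint satisfaction. Bodirsky, Jonsson and von Oertzen [4] proved that linear programming becomes NP-hard after adding a semialgebraic relation that is not essentially convex, when this is witnessed by rational points. Miltzow and Schmiermann [5] extract squaring from general curved constraints by working at a very small scale, an idea also used below. These reductions may connect arbitrary variables. In DCOC, the dynamics must be obeyed at every step and only $d$ numbers pass from one step to the next. The boundary also differs, since projective transition sets can be nonconvex and are still tractable.

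Encoding binary choices along a path goes back to Canny and Reif [6], who use obstacles. Other hardness results in control are surveyed in [7]. Exponentially many local minimizers are known in decentralized control as the state dimension grows [8], and sufficient conditions for global optimality in nonlinear predictive control appear in [9]. Here the system is fixed, each constraint set is convex, and the condition obtained is both necessary and sufficient.

Section II states the problem and defines projective systems. Section III proves the results, Section IV treats the spacecraft, and Section V concludes.

## II. Continuous Formulations and Projective Systems

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in U\subset\mathbb R^m. \tag{1}$$
An *instance* consists of nonempty bounded polytopes $X(k)=\{x:H_kx\le h_k\}$, $k=0,\dots,N$, and a state $x_0\in X(0)$. The time-before-exit $\kappa$ of a control sequence is the largest $k\le N$ such that $x_i\in X(i)$ for all $i\le k$. Its maximum over $U^N$ is $\kappa^*$. After rescaling the slacks, the NLP of [3] is
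$$\min\ \sum_{k=0}^N\theta^{N-k}\epsilon_k\quad\text{subject to (1)},\quad 0\le\epsilon_k\le\epsilon_{k+1},\quad H_kx_k\le h_k+\mathbf 1\epsilon_k. \tag{2}$$

**Definition 1.** Let a family of instances be indexed by a parameter $\eta$. A *continuous formulation* is a problem $\min_{z\in Z(\eta)}J(z,\eta)$ together with a decoding map $\mathbf u(z,\eta)\in U^N$. The maps $J$ and $\mathbf u$ are continuous. The sets $Z(\eta)\subset\mathbb R^{n_z}$ are nonempty, compact and continuous in the Hausdorff metric. The formulation is *exact* if every global minimizer decodes to a control with $\kappa=\kappa^*$.

**Remark 1.** There is no bound on $n_z$ or on the cost of evaluating $J$. Problem (2) has this form with $Z=U^N$ once $\epsilon_k$ is replaced by the largest violation up to time $k$. Each local minimizer of the reduced problem gives one of (2). On instances with $\kappa^*=N$ the optimal cost is zero, so (2) is exact for every $\theta>0$.

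**Assumption 1.** The map $f$ is continuous, and is $C^\infty$ near $(0,0)$. The set $U$ is compact and convex, with $0$ in its interior. For $u\in U$, $f(0,u)=0$ if and only if $u=0$. The linearization $(A,B)$ at $(0,0)$ is controllable, $B$ has rank $m$, and $d=n-m\ge2$.

We first eliminate the input. Let $B^+$ be a left inverse of $B$. The implicit function theorem solves $B^+f(x,u)=B^+x'$ near the origin as $u=\mu(x,x')$. By compactness of $U$, an input that joins two small states is itself small. Hence there is a neighborhood $V_0$ of $0$ in which the admissible transitions are exactly
$$\mathcal R=\{(x,x')\in V_0^2:\Phi(x,x')=0\},\qquad \Phi(x,x')=P\big(x'-f(x,\mu(x,x'))\big).$$
A *trajectory* is a sequence whose consecutive pairs lie in $\mathcal R$.

**Definition 2.** The system is *projective* if there are $a,b\in\mathbb R^n$ such that, near the origin, $\mathcal R$ is given by
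$$\frac{Px'}{1+a^\top x'}=\frac{PAx}{1+b^\top x}. \tag{3}$$

At a point of $\mathcal R$, put $E=\partial_{x'}\Phi$ and $F=-\partial_x\Phi$. At the origin these equal $P$ and $PA$. Both are onto, the latter by controllability, and we shrink $V_0$ so that they remain onto. On the tangent space $T=\{(v,v'):Ev'=Fv\}$ define
$$p(\xi)=Fv=Ev',\qquad q(\xi)=-\tfrac12D^2\Phi[\xi,\xi],\qquad \xi=(v,v').$$

**Definition 3.** A point of $\mathcal R$ is *curved* if $p(\xi)$ and $q(\xi)$ are linearly independent for some $\xi\in T$.

Curved points form an open subset of $\mathcal R$. The next assumption is needed only for NP-hardness.

**Assumption 2.** On a neighborhood of $(0,0)$, the value of $f$ at a rational point can be computed to any number of binary digits, in time polynomial in that number and in the length of the argument.

## III. Theoretical Results

Lemmas 1 and 2 show that a nonprojective system has curved points. Lemmas 3–6 turn one curved point into a block of convex constraints that forces a binary choice and records its effect. The main results follow in Theorems 1–3. Assumption 1 is in force throughout.

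We use one algebraic fact. Suppose $p$ is a linear map onto $\mathbb R^d$, $q$ is a homogeneous quadratic map, and $p(\xi),q(\xi)$ are dependent for all $\xi$. Then
$$q(\xi)=\ell(\xi)\,p(\xi)\quad\text{for a unique linear form }\ell. \tag{4}$$
Indeed, the components satisfy $p_1q_k=p_kq_1$. Since $p_1$ and $p_2$ are not proportional, $p_1$ divides $q_1$, and (4) follows.

The first lemma is a form of the classical local fundamental theorem of projective geometry (compare [10]). We include a proof for submersions.

**Lemma 1.** *Let $g$ be a smooth submersion from a ball around $0$ to $\mathbb R^d$, $d\ge2$, with $g(0)=0$. Suppose $D^2g[v,v]$ and $Dg\,v$ are dependent for all $v$ at every point. Then $g(x)=Dg(0)x/(1+a^\top x)$ for some $a$.*

*Proof.* By (4) and polarization,
$$D^2g[v,w]=\ell(v)Dg\,w+\ell(w)Dg\,v.$$
The form $\ell$ is smooth in $x$, since it solves a linear system with smooth coefficients and full column rank. Put $\Sigma(w,v)=(\partial_w\ell)(v)-\ell(w)\ell(v)$. The identity $\partial_wD^2g[v,v]=\partial_vD^2g[v,w]$ becomes
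$$2\Sigma(w,v)\,Dg\,v=\Sigma(v,v)\,Dg\,w+\Sigma(v,w)\,Dg\,v.$$
The vectors $Dg\,v$ and $Dg\,w$ are independent for a dense set of pairs. Thus $\Sigma(v,v)=0$ and $\Sigma(v,w)=2\Sigma(w,v)$, which forces $\Sigma=0$.

In particular $\ell$ is closed, so $\ell=-D\log\rho$ with $\rho(0)=1$. Then $D^2\rho=-\rho\Sigma=0$ and $D^2(\rho g)=0$. Both $\rho$ and $\rho g$ are therefore affine. ∎

**Lemma 2.** *A nonprojective system has curved points arbitrarily close to the origin.*

*Proof.* Suppose there are none near the origin, so that (4) holds on every nearby tangent space. Let $\Gamma$ and $\Gamma'$ be right inverses of $PA$ and $P$. Define $\mathbb R^d$-valued maps implicitly by
$$\Phi(\Gamma\Pi'(x'),x')=0,\qquad \Phi(x,\Gamma'\Pi(x))=0.$$
With $\xi=(\Gamma D\Pi'v',v')$, differentiating the first equation gives
$$F\Gamma\,D\Pi'v'=Ev'=p(\xi),\qquad F\Gamma\,D^2\Pi'[v',v']=-2q(\xi). \tag{5}$$
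Since $F\Gamma$ is invertible near the origin, Lemma 1 applies to $\Pi'$. It applies to $\Pi$ in the same way. Hence
$$\Pi'(x')=\frac{Px'}{1+a_0^\top x'},\qquad \Pi(x)=\frac{PAx}{1+b^\top x}.$$

We claim that $\ker E(x,x')=\ker D\Pi'(x')$ on $\mathcal R$. Fix $x'$. Locally, the set $\{x:\Phi(x,x')=0\}$ is a graph over a ball in $\ker PA$, so it is connected. By (5), the claim holds at its point $\Gamma\Pi'(x')$.

Along a curve in this set, take $w'\in\ker E$. Both $(\dot x,0)$ and $(0,w')$ lie in $\ker p$. Polarizing (4) gives
$$\dot Ew'=D^2\Phi[(\dot x,0),(0,w')]=0.$$
Thus $\dot E=QE$ with $Q=\dot EE^\top(EE^\top)^{-1}$, and $\ker E$ is constant along the curve. This proves the claim. Symmetrically, $\ker F(x,x')=\ker D\Pi(x)$.

It follows that the two submersions $\Pi(x)$ and $\Pi'(x')$ on $\mathcal R$ have differentials with the same kernel, namely $\ker p$. By the constant rank theorem, $\Pi(x)=\chi(\Pi'(x'))$ on $\mathcal R$ near the origin, for some map $\chi$. Taking $x=\Gamma\Pi'(x')$ shows that
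$$\chi(z)=\Pi(\Gamma z)=\frac{z}{1+b^\top\Gamma z}.$$
So (3) holds on $\mathcal R$ with $a^\top=a_0^\top+b^\top\Gamma P$. Both $\mathcal R$ and the solution set of (3) are manifolds of dimension $n+m$, so they coincide near the origin. The system is then projective. ∎

Fix the integers
$$i=3n,\qquad j=5n+1,\qquad L=8n+2.$$

**Lemma 3.** *There are a neighborhood $V_1\subset V_0$ of $0$ and a constant $C_0$ with the following property. For $n\le N'\le L$ and $z_0,\dots,z_{N'}\in V_1$, there is a trajectory with $x_0=z_0$, $x_{N'}=z_{N'}$ and*
$$\max_k|x_k-z_k|\le C_0\max_k|\Phi(z_k,z_{k+1})|.$$

*Proof.* Let $\Psi(z)=(\Phi(z_k,z_{k+1}))_{k<N'}$. Its derivative at $0$ with respect to the interior points is onto. Indeed, for any $c_k$, the system $y_{k+1}=Ay_k+Bu_k+c_k$ can be steered from $0$ to $0$ in $N'$ steps, and then $Py_{k+1}-PAy_k=Pc_k$.

Let $\Lambda$ be a right inverse that leaves the endpoints unchanged. On a small ball, $\|I-D\Psi\,\Lambda\|\le1/2$. There each step of $z\leftarrow z-\Lambda\Psi(z)$ at least halves $|\Psi|$. From a sufficiently small starting point, the iteration stays in this ball and converges, moving by at most $2\|\Lambda\||\Psi(z)|$ in total. ∎

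Taking zero interior points shows that two small states can be joined in $N'$ steps by a trajectory of comparable size.

Along a trajectory, write $E_k,F_k$ for the matrices at the $k$th transition, and consider
$$E_ky_{k+1}=F_ky_k+c_k. \tag{6}$$
A solution is *homogeneous* if all $c_k=0$. After shrinking $V_1$, the following properties hold along every trajectory in $V_1$.

- **(P1)** Over $n$ or more steps, (6) is solvable for any $c_k$ and any prescribed endpoints.
- **(P2)** Over homogeneous solutions with $y_k=0$, each of $F_{k+1}y_{k+1}$ and $E_{k-2}y_{k-1}$ ranges over a space of dimension at least one. Each of $F_{k+2}y_{k+2}$ and $E_{k-3}y_{k-2}$ ranges over a space of dimension at least two.

For $n$ steps, (P1) is the surjectivity in Lemma 3, which is an open condition. Longer intervals follow because $E_k$ is onto.

To check (P2) at the origin, let $R_l$ be the space reachable from $0$ in $l$ steps of $(A,B)$. Its dimension starts at $m$ and increases strictly until it reaches $n$. Since $R_{l+1}=P^{-1}(PAR_l)$, we get $\dim PAR_l\ge\min(l,d)$. The backward statement follows by exchanging $P$ and $PA$ and using the states that can be steered to $0$ in $l$ steps. These rank bounds persist nearby, because $E_k,F_k$ are onto and the solution spaces therefore vary continuously.

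**Lemma 4.** *Along a trajectory in $V_1$, prescribe $y_{k_0}$ and $y_{k_1}$, where $k_1-k_0\ge2n$, $F_{k_0}y_{k_0}\ne0$ and $E_{k_1-1}y_{k_1}\ne0$. Then some homogeneous solution with these endpoints has $F_ky_k\ne0$ for all $k_0\le k<k_1$.*

*Proof.* By (P1), the solutions form a nonempty affine space. The conclusion holds automatically for $k=k_0$ and $k=k_1-1$. For each other $k$, we show that $F_ky_k$ is nonconstant on this space.

If $k+n\le k_1$, use (P2) to choose a homogeneous variation that vanishes up to time $k-1$ and changes $F_ky_k$. Return it to zero at time $k+n$ by (P1).

Otherwise $k+1-n\ge k_0$. Choose a variation that vanishes from time $k+2$ onward and changes $E_ky_{k+1}=F_ky_k$. Continue it backward to zero at time $k+1-n$.

Finitely many proper affine subspaces cannot cover an affine space, so the lemma follows. ∎

The next lemma constructs the data for a constraint block. The sequence $y$ carries a number into and out of the block, $v$ carries a square root of that number, and $w$ adds a multiple of the root to the output.

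**Lemma 5.** *Suppose there are curved points arbitrarily close to the origin, and let $V$ be a neighborhood of $0$. There are a trajectory $\bar x_0,\dots,\bar x_L$ in the interior of $V\cap V_1$ with $\bar x_0=\bar x_L=0$, a rational vector $e\ne0$, and sequences satisfying*
$$E_kv_{k+1}=F_kv_k=:p_k,\qquad E_kw_{k+1}=F_kw_k,\qquad E_ky_{k+1}=F_ky_k+q_k, \tag{7}$$
*where $q_k=q(v_k,v_{k+1})$ is evaluated at $(\bar x_k,\bar x_{k+1})$. For some $0<\alpha\le i$ and $j<\beta<L$, they have the following properties.*

- *(a) $v_k=0$ outside $[\alpha,\beta]$, and $p_k\ne0$ for $\alpha\le k<\beta$.*
- *(b) $y_0=y_L=e$ and $y_{i+1}=y_j=0$.*
- *(c) $F_ky_k\notin\operatorname{span}p_k$ for $k\le i$, and $E_ky_{k+1}\notin\operatorname{span}p_k$ for $k\ge j$.*
- *(d) $w_k=0$ for $k\le i$, and $w_k=y_k$ for $k>\beta$.*

*If the origin itself is curved, one can take $\bar x\equiv0$.*

*Proof.* **The reference trajectory.** Place the same sufficiently small curved pair at times $(i,i+1)$ and $(j,j+1)$. Fill the intervals $[0,i]$, $[i+1,j]$ and $[j+1,L]$ by Lemma 3. Choose a rational $e$ with $F_0e\ne0$ and $E_{L-1}e\ne0$.

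**The sequence $v$.** By (P2), there are nonzero vectors $z^+\in F_{j+1}\ker E_j$ and $z^-\in E_{i-1}\ker F_i$. Choose a tangent vector $(\hat v,\hat v')$ at the curved pair whose values of $p$ and $q$ are independent, and such that
$$F_{i+1}\hat v'\ne0,\quad E_{j-1}\hat v\ne0,\quad F_{j+1}\hat v'\notin\operatorname{span}z^+,\quad E_{i-1}\hat v\notin\operatorname{span}z^-. \tag{8}$$
Each requirement excludes a proper algebraic subset of $T$, because $T$ projects onto both factors and $d\ge2$. So such a vector exists.

Set $(v_i,v_{i+1})=(v_j,v_{j+1})=(\hat v,\hat v')$, and fill $[i+1,j]$ by Lemma 4. Put $k_*=j+n+1$. By (P1), continue $v_{j+1}$ to zero at time $k_*$. Let $\beta$ be the first index after $j$ with $p_\beta=0$, so that $\beta<k_*$. Reset $v_k=0$ for $k>\beta$, which preserves (7). The time-reversed construction before $i$ defines $\alpha$ and completes (a).

**The sequence $y$.** Consider the affine space of solutions of the last equation in (7) on $[j,k_*]$ with $y_j=0$. We check that each condition in (c) holds outside a proper, possibly empty, affine subspace.

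- For $k=j$, we have $E_jy_{j+1}=q_j\notin\operatorname{span}p_j$.
- For $k=j+1$, the vector $E_ky_{k+1}=F_ky_k+q_k$ can be varied by multiples of $z^+$. By (8), $z^+\notin\operatorname{span}p_{j+1}$.
- For $k\ge j+2$, this vector can be varied in two dimensions by (P2).

The same is true of the condition $F_{k_*}y_{k_*}\ne0$. Choose a solution that meets all these conditions. For $k\ge k_*$ we have $p_k=q_k=0$, and $L-k_*=2n$. Lemma 4 therefore continues the solution to $y_L=e$ while preserving (c).

Reversing time exchanges $E$ with $F$ and changes the sign of $q$. Properties (P1) and (P2) are symmetric under this reversal. The same argument with $z^-$ thus constructs $y$ on $[0,i+1]$. Fill $[i+1,j]$ by (P1).

**The sequence $w$.** The sequence $y$ is homogeneous from time $\beta+1$ onward. By (P1), a homogeneous solution joins $w_i=0$ to $w_{\beta+1}=y_{\beta+1}$. This gives (d). ∎

Fix these data. From now on, constants in $O(\cdot)$ depend only on them and on the system. For $\delta>0$ and $|\gamma|\le\delta$, define
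$$Y_k=\begin{cases}\{\bar x_k+t(v_k+\gamma w_k)+sy_k:\ |t|\le2\delta,\ |s|\le6\delta^2\},&k\le\beta,\\[2pt] \{\bar x_k+sy_k:\ |s|\le6\delta^2\},&k>\beta.\end{cases}$$
A *block with gain $\gamma$* is a sequence of polytopes $X_0,\dots,X_L$ with
$$Y_k+K\delta^3\mathbb B\ \subset\ X_k\ \subset\ Y_k+2K\delta^3\mathbb B, \tag{9}$$
where the integer $K\ge1$ is fixed in the next lemma. Since $Y_0=Y_L$ does not depend on $\gamma$, we take $X_0=X_L$ independent of $\gamma$.

**Lemma 6.** *There is $K$ such that, for all sufficiently small $\delta$, every block lies in $V$ and has the following properties.*

*(i) For each $|t|\le2\delta$, there is a trajectory from $t^2e$ to $(t^2+\gamma t)e$ with $x_k+\delta^3\mathbb B\subset X_k$ for all $k$, and with $x_j=\bar x_j+tv_j+O(\delta^2)$.*

*(ii) For each trajectory with $x_k\in X_k$ for all $k$, there is $|t|\le2\delta$ such that*
$$x_0=t^2e+O(\delta^3),\qquad x_j=\bar x_j+tv_j+O(\delta^2),\qquad x_L=(t^2+\gamma t)e+O(\delta^3).$$

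*Proof.* Suppose $|t|\le2\delta$ and $\xi_k=tv_k+O(\delta^2)$ for all $k$. Taylor's formula gives
$$\Phi(\bar x_k+\xi_k,\bar x_{k+1}+\xi_{k+1})=E_k\xi_{k+1}-F_k\xi_k-t^2q_k+O(\delta^3). \tag{10}$$

(i) Take $\xi_k=t(v_k+\gamma w_k)+t^2y_k$. The points $\bar x_k+\xi_k$ lie in $Y_k$ and have the stated endpoints. By (7), the right side of (10) is $O(\delta^3)$. Lemma 3 gives a trajectory within $C_1\delta^3$ of these points, with $C_1$ independent of $K$. Choose $K\ge C_1+1$. The inclusion of the block in $V$ then follows from (9) for small $\delta$.

(ii) Write
$$\xi_k=x_k-\bar x_k=t_k(v_k+\gamma w_k)+s_ky_k+O(\delta^3),\qquad |t_k|\le2\delta,\quad s_k=O(\delta^2),$$
and put $t=t_j$. We may take $t_k=t$ outside $[\alpha,\beta]$. For $k<\alpha$ this is because $v_k=w_k=0$. For $k>\beta$ the term $t\gamma w_k=t\gamma y_k$ can be absorbed into $s_ky_k$.

To first order, the dynamics give $(t_{k+1}-t_k)p_k=O(\delta^2)$. By Lemma 5(a), $t_k=t+O(\delta^2)$ for all $k$. Thus (10) applies, and $\gamma(t_{k+1}-t_k)=O(\delta^3)$. Substituting (7) yields
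$$(t_{k+1}-t_k)p_k+(s_{k+1}-t^2)E_ky_{k+1}-(s_k-t^2)F_ky_k=O(\delta^3). \tag{11}$$

Read (11) modulo $\operatorname{span}p_k$. Starting from $y_j=0$ and using Lemma 5(c), forward induction gives $s_k=t^2+O(\delta^3)$ for $k>j$. Starting from $y_{i+1}=0$, backward induction gives the same for $k\le i$. Evaluating $\xi_k$ at $k=0,j,L$ proves (ii). ∎

Up to third-order errors, a block therefore maps $se$ to $(s\pm\gamma\sqrt s)e$, and the controller chooses the sign.

We now turn to the main results. The positive one combines the Charnes–Cooper substitution [11] with the standard vertex argument for lexicographic weights [12].

**Theorem 1.** *Let the system satisfy Assumption 1 and be projective. There is a neighborhood $V$ of $0$ with the following property. For each instance with all $X(k)\subset V$, and all sufficiently large $\theta$, every minimizer of the LP*
$$\begin{aligned}\min\ &\sum_{k=0}^N\theta^{N-k}\epsilon_k\\ \text{subject to }\ &(\zeta_0,\rho_0)=(x_0,1),\quad P\zeta_{k+1}=PA\zeta_k,\quad \rho_{k+1}+a^\top\zeta_{k+1}=\rho_k+b^\top\zeta_k,\\ &H_k\zeta_k\le\rho_kh_k+\mathbf 1\epsilon_k,\quad -\rho_k\le\epsilon_k,\quad 0\le\epsilon_k\le\epsilon_{k+1}\end{aligned} \tag{12}$$
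*has $\epsilon_k=0$ exactly for $k\le\kappa^*$. The states $x_k=\zeta_k/\rho_k$, $k\le\kappa^*$, form an optimal trajectory.*

*If the instance and the first two derivatives of $f$ at the origin are rational, then $\kappa^*$ and an optimal trajectory can be computed in polynomial time.*

*Proof.* Choose $V$ on which (3) describes $\mathcal R$ and both denominators are positive. A trajectory that satisfies the constraints up to time $k'$ lifts to (12), with zero slacks up to that time, through
$$\zeta_k=\rho_kx_k,\qquad \rho_{k+1}=\rho_k\frac{1+b^\top x_k}{1+a^\top x_{k+1}}.$$
The lift extends to time $N$ with sufficiently large later slacks, because $(\zeta,\rho)\mapsto(P\zeta,\rho+a^\top\zeta)$ is onto.

Conversely, suppose $\epsilon_{k+1}=0$, $\rho_k>0$ and $\zeta_k/\rho_k\in X(k)$. Then $\rho_{k+1}+a^\top\zeta_{k+1}>0$. If $\rho_{k+1}$ were zero, boundedness of $X(k+1)$ would force $\zeta_{k+1}=0$, a contradiction. So $\rho_{k+1}>0$ and $\zeta_{k+1}/\rho_{k+1}\in X(k+1)$, and dividing the two dynamic equations gives (3). By induction, $\epsilon_k=0$ is feasible exactly when $k\le\kappa^*$.

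The feasible slack vectors form a polyhedron in the nonnegative orthant. Its nonempty face $\{\epsilon_{\kappa^*}=0\}$ contains a vertex, whose cost is a polynomial in $\theta$ of degree less than $N-\kappa^*$. Every vertex outside this face has cost at least a positive multiple of $\theta^{N-\kappa^*}$. Since the weights are positive, minimizers are convex combinations of optimal vertices. For large $\theta$ they all lie in the face.

For the last claim, choose $P$ rational. Applying $z\mapsto z/(1+c^\top z)$ to both sides of (3) changes $a$ by $P^\top c$, so we may assume $a\in\operatorname{range}B$. By (3), the quadratic part of $Pf$ is
$$\big(a^\top(Ax+Bu)-b^\top x\big)PAx.$$
Hence $B^\top a$ and $A^\top a-b$ are rational, and so are $a$ and $b$. It now suffices to test the feasibility of $\epsilon_k=0$ for each $k$ by linear programming. ∎

The next theorem needs no complexity-theoretic hypothesis.

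**Theorem 2.** *Let the system satisfy Assumption 1 and be nonprojective. Let $V$ be any neighborhood of $0$, and let $r=\lfloor N/(9n+2)\rfloor\ge1$. There is a family of instances, indexed by $\eta$ in a box around $0\in\mathbb R^r$, with the following properties.*

*(i) The initial state is $0$. The sets $X(k)\subset V$ are full-dimensional polytopes, with $H_k$ fixed and $h_k$ affine in $\eta$. Every instance has $\kappa^*=N$.*

*(ii) Take any exact continuous formulation of this family. For every sufficiently small $\eta$ with no zero entry, it has at least $2^r-1$ local minimizers that decode to distinct controls with $\kappa<N$. At least $2^{r-1}$ of these have $\kappa\le9n+1$.*

*Proof.* **The instances.** By Lemma 2, Lemmas 5 and 6 apply. Fix a small $\delta$ and a block with gain $0$, and replace its first set by the subset $\delta^2e+\delta^3\mathbb B$. Let
$$\pi(x)=\frac{v_j^\top(x-\bar x_j)}{v_j^\top v_j}.$$
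The trajectories through this block form a compact set. By Lemma 6, each has $\pi(x_j)=\pm\delta+O(\delta^2)$, and both signs occur. Let $t_+>\delta/2$ be the smallest positive value and $t_-<-\delta/2$ the largest negative value.

Place copies of the block starting at the times $k_l=n+(l-1)(L+n)$, $l=1,\dots,r$. At all remaining times, let $X(k)=\delta\mathbb B$. For $|\eta|\le\delta/2$, add the constraints
$$t_-+\eta_l\le\pi(x_{k_l+j})\le t_++\eta_l. \tag{13}$$
If $\eta_l>0$, (13) admits $t_+$ and excludes every negative value that a block trajectory can take. If $\eta_l<0$, it admits $t_-$ and excludes every positive one. If $\eta_l=0$, it admits both $t_+$ and $t_-$.

The endpoints of block trajectories are $O(\delta^2)$. By Lemma 3, they can be joined to each other and to $0$ in $n$ steps within $\delta\mathbb B$. Thus any admitted block trajectories can be concatenated, and $\kappa^*=N$.

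The polytope $X_j$ has interior points and contains a point with $\pi=0$, which satisfies (13) strictly. So it remains full-dimensional after (13) is added. This proves (i).

**The local minimizers.** For $\sigma\in\{\pm1\}^r$, let $\mathcal M_\sigma$ be the set of global minimizers at $\eta=0$ whose decoded states satisfy
$$\sigma_l\,\pi(x_{k_l+j})\ge\delta/2\quad\text{for all }l. \tag{14}$$
These compact sets are disjoint. By exactness, they contain all global minimizers at $\eta=0$.

Each $\mathcal M_\sigma$ is nonempty. Indeed, let $\eta\to0$ with sign pattern $\sigma$. By exactness and (13), all global minimizers along the way satisfy (14). By Berge's maximum theorem [13], their limit points are global minimizers at $\eta=0$, and these still satisfy (14).

Choose a compact neighborhood $\mathcal N_\sigma$ of $\mathcal M_\sigma$ on which the left sides of (14) remain positive for all small $\eta$. By Hausdorff continuity, $Z(\eta)$ contains points that converge to a point of $\mathcal M_\sigma$ as $\eta\to0$. Let $z_\sigma(\eta)$ minimize $J(\cdot,\eta)$ over $Z(\eta)\cap\mathcal N_\sigma$.

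Every limit point of $z_\sigma(\eta)$ lies in $Z(0)\cap\mathcal N_\sigma$ and has cost at most the global minimum at $\eta=0$. It therefore lies in $\mathcal M_\sigma$. So, for small $\eta$, the point $z_\sigma(\eta)$ is interior to $\mathcal N_\sigma$ and is a local minimizer over $Z(\eta)$.

These $2^r$ points decode to different sign patterns. If $\sigma_l\ne\operatorname{sign}\eta_l$, the decoded control violates a constraint by the end of block $l$. This occurs for some $l$ in all but one pattern. For half of the patterns it occurs in the first block, which ends at time $n+L=9n+2$. ∎

By Remark 1, Theorem 2 applies to (2) for every $\theta>0$. In particular, the star-shapedness assumption of [3] fails on some instance for every nonprojective system that satisfies Assumption 1.

**Theorem 3.** *Fix a nonprojective system satisfying Assumptions 1 and 2, a neighborhood $V$ of $0$, and an integer $M\ge1$. It is NP-hard to distinguish $\kappa^*=N$ from $\kappa^*<N^{1/M}$. This holds for rational instances whose sets $X(k)\subset V$ are full-dimensional polytopes with a bounded number of facets.*

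*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, on all such instances, a control with $\kappa\ge\kappa^*/N^{1-1/M}$.*

*Proof.* Shrink $V$ so that Assumption 2 applies to all transitions in a neighborhood of its closure. We reduce from the NP-complete problem PARTITION [14]. Given positive integers $S_1,\dots,S_r$ with sum $S$, it asks whether $\sum_l\sigma_lS_l=0$ for some signs $\sigma_l$.

**The instance.** For a sufficiently small rational constant $\lambda_0>0$, put
$$\lambda=\lambda_0/S^2,\qquad\delta=\lambda^2,\qquad\gamma_l=\lambda S_l\delta,\qquad N=(rL)^M,\qquad x_0=\delta^2e.$$
Concatenate $r$ blocks with gains $\gamma_1,\dots,\gamma_r$. Define $s_l=e^\top x_{lL}/(\delta^2e^\top e)$, so that $s_0=1$. At time $rL$, add the constraint
$$|s_r-1|\le\lambda/2. \tag{15}$$
At later times, let $X(k)=\delta\mathbb B$.

**Correctness.** For a trajectory through all blocks, Lemma 6(ii) gives numbers $\hat t_l=t_l/\delta\in[-2,2]$ with
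$$\hat t_l^{\,2}=s_{l-1}+O(\delta),\qquad s_l=s_{l-1}+\lambda S_l\hat t_l+O(\delta).$$
Since $r\le S$, summation gives $s_l=1+O(\lambda S)$. Hence $\hat t_l=\sigma_l+O(\lambda S)$, where $\sigma_l=\operatorname{sign}\hat t_l$. Summing again,
$$s_r-1=\lambda\sum_l\sigma_lS_l+O(\lambda^2S^2). \tag{16}$$
Choose $\lambda_0$ so that the error term is at most $\lambda/4$. If $\kappa^*\ge rL$, then (15) bounds the integer $\sum_l\sigma_lS_l$ by $3/4$ in absolute value, so it is zero.

Conversely, let $\sigma$ be a partition. Define $\hat t_l=\sigma_l\sqrt{s_{l-1}}$ and $s_l=s_{l-1}+\lambda S_l\hat t_l$. By induction, $|s_l-1|\le2\lambda S\le1/2$. Lemma 6(i) gives a trajectory through the points $\delta^2s_le$, and (16) gives $|s_r-1|\le\lambda/4$. Lemma 3 then steers the state to $0$ within $\delta\mathbb B$. Thus $\kappa^*=N$. For small $\lambda_0$, this trajectory satisfies $x_k+\delta^3\mathbb B\subset X(k)$ for all $k$.

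**Running time.** Call a real number *efficient* if its binary approximations can be computed in time polynomial in the number of digits. Such numbers form a field containing $\mathbb Q$ [15]. By Assumption 2 and finite differences, $f$ and its first two derivatives have efficient values at efficient points. We can thus choose $P$, $B^+$ and $\Lambda$ efficient.

The map $\mu$ is computed by the contraction $u\leftarrow u-B^+(f(x,u)-x')$. Hence $\Phi$ and its first two derivatives can also be evaluated in polynomial time. By openness, the curved pair can be taken as $(\hat x,f(\hat x,\hat u))$ with $\hat x,\hat u$ rational. The iteration in Lemma 3 converges geometrically, so $\bar x$ is efficient.

Each remaining choice in Lemma 5 selects a point from a nonempty relatively open subset of an affine space defined over the efficient numbers. Efficient points are dense in such a space, so $v,w,y$ can be chosen efficient. These finitely many constants do not depend on the PARTITION instance.

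The set $Y_k+\frac32K\delta^3\mathbb B$ is a translate of a sum of at most $n+2$ segments. Rounding its center and generators to $O(\log(1/\delta))$ digits gives a rational polytope satisfying (9). As $n$ is fixed, its facets are bounded in number and can be computed in polynomial time. The set cut by (15) still contains $\delta^2e$ in its interior. This proves NP-hardness.

**Controls.** On a yes-instance, a control with the stated guarantee has $\kappa\ge rL$. Since $f$ is Lipschitz near the origin, its first $rL$ states can be simulated to accuracy $\delta^2$ using $O(rL+\log(1/\delta))$ digits. By Lemma 6(ii), the state at position $j$ of block $l$ then reveals $\sigma_l$. Accept if the simulation stays in the evaluation neighborhood and these signs form a partition, and reject otherwise. This decides PARTITION. ∎

**Remark 2.** The margin $\delta^3$ in Theorem 3 is exponentially small in the input length. It cannot be made inverse polynomial unless $\mathrm P=\mathrm{NP}$. To see this, let $V$ be small and $N\ge n$, and suppose some trajectory has $x_k+\varrho\mathbb B\subset X(k)$ for all $k$.

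Round its states after $x_0$ to a grid of spacing $c\varrho$, with $c$ a small constant. The rounded sequence has margin $\varrho/2$ and satisfies $\Phi=O(c\varrho)$. Graph search finds such a sequence with $O(N\varrho^{-2n})$ transition tests. Lemma 3, applied on consecutive windows of length between $n$ and $2n$, corrects any such sequence to a feasible trajectory.

Projectivity is easy to test for many models.

**Corollary 1.** *Let $f(x,u)=g(x)+Bu$ satisfy Assumption 1. It is projective if and only if $Pg(x)=PAx/(1+b^\top x)$ near $0$ for some $b$. If $g$ is polynomial, this holds if and only if $Pg$ is linear.*

*Proof.* Here $\mathcal R$ is given by $Px'=Pg(x)$, which proves sufficiency. Conversely, substitute $x'=g(x)+Bu$ in (3) at a point with $PAx\ne0$. Varying $u$ gives $a^\top B=0$, so $a=P^\top c$. Applying $z\mapsto z/(1-c^\top z)$ to both sides gives the stated form. For polynomial $g$, comparing degrees in $(1+b^\top x)Pg(x)=PAx$ forces $b=0$. ∎

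**Remark 3.** Joint polytopic constraints on $(x_k,u_k)$, with $u_0$ prescribed, are covered by taking $(x,u)$ as the state and the next input as the control. Then $d=n$ and $Pg=f$. With such constraints, Theorems 2 and 3 apply to every nonlinear polynomial system with rational coefficients and $n\ge2$ that is linearly controllable at an equilibrium $(0,0)$, where $0\in\operatorname{int}U$.

**Remark 4.** The case $d=1$ behaves differently and is not classified here. For example, take $(x_1,x_2)\mapsto(g(x_1,x_2),u)$ with inactive input bounds. Each constrained reachable set is the intersection of $X(k)$ with a slab, and so is convex for every continuous $g$.

## IV. Case Study: Reaction-Wheel Spacecraft

### A. Attitude model

The model of [3], discretized by Euler's method with period $\Delta t$, is
$$\begin{aligned}\Theta_{k+1}&=\Theta_k+\Delta t\,G(\Theta_k)\omega_k,\\ \bar J\omega_{k+1}&=\bar J\omega_k+\Delta t\,\big(\tau(\Theta_k)-\omega_k\times\mathbf m_k-J_wWu_k\big),\\ \nu_{k+1}&=\nu_k+\Delta t\,u_k,\end{aligned} \tag{17}$$
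where
$$G(\Theta)=\begin{bmatrix}1&\sin\phi\tan\vartheta&\cos\phi\tan\vartheta\\0&\cos\phi&-\sin\phi\\0&\sin\phi/\cos\vartheta&\cos\phi/\cos\vartheta\end{bmatrix}.$$
The columns of $W$ are the wheel axes, $J_w$ is the wheel inertia, and $\tau$ is the external torque. The locked inertia is $\bar J=J_b+J_wWW^\top$, with $J_b$ diagonal and positive definite. The total momentum $\mathbf m=\bar J\omega+J_wW\nu$ satisfies
$$\mathbf m_{k+1}=\mathbf m_k+\Delta t\,\big(\tau(\Theta_k)-\omega_k\times\mathbf m_k\big). \tag{18}$$
We modify $G$ continuously near $\cos\vartheta=0$ so that the model is defined for every control. This does not affect time-before-exit in the instances below.

### B. Lower bounds

#### 1. Three reaction wheels

**Corollary 2.** *Suppose $W$ is invertible, $\tau$ is Lipschitz, and $u^\circ=(J_wW)^{-1}\tau(0)$ lies in the interior of $U$. Fix the initial wheel speeds, and impose state constraints only on $(\Theta,\omega)$. Then the conclusions of Theorem 2, with $n=6$, and the NP-hardness statement of Theorem 3 hold for (17).*

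*Proof.* Consider the reduced system
$$\Theta'=\Theta+\Delta t\,G(\Theta)\omega,\qquad\omega'=\omega+\tilde u,\qquad \tilde u\in\mathbb B.$$
It satisfies Assumption 1. Here and in Corollary 3, NP-hardness is understood for model constants that are efficient numbers, so Assumption 2 holds as well.

The quadratic part of $G(\Theta)\omega$ is $(\vartheta\omega_3,-\phi\omega_3,\phi\omega_2)$. In the direction $\Theta=(1,0,0)$, $\omega=(0,1,0)$, we obtain
$$p=(1,\Delta t,0),\qquad q=(0,0,\Delta t).$$
The origin is therefore curved. Both constructions apply with $\bar x\equiv0$, and all their constraint sets have size $O(\delta)$.

Every trajectory of (17) within these sets projects to a trajectory of the reduced system. Conversely, a reduced trajectory within them determines inputs $u_k$ through the second line of (17). If $\delta N\le1$, then (18) gives $|\mathbf m_k|=O(N)$, and hence $u_k=u^\circ+O(\delta N)$. These inputs are admissible when $\delta N$ is small.

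The proof of Theorem 2 allows any small $\delta$. The proof of Theorem 3 remains valid with $\lambda=\lambda_0/(S^2N)$. With these choices the two systems have the same feasible sequences $(\Theta_k,\omega_k)$, and both arguments carry over. ∎

#### 2. Two reaction wheels

**Corollary 3.** *Suppose $W$ has two independent columns whose span does not contain $e_3=(0,0,1)^\top$. Let $\tau\equiv0$, $\mathbf m_0=0$ and $0\in\operatorname{int}U$. Impose state constraints on $(\phi,\vartheta,\nu)$ near zero. Then the conclusions of Theorem 2, with $n=4$, and the NP-hardness statement of Theorem 3 hold for (17).*

*Proof.* By (18), $\mathbf m_k=0$ for all $k$. Thus $\omega=\Omega\nu$ with $\Omega=-J_w\bar J^{-1}W$. Since $G$ does not depend on $\psi$, the variables $(\phi,\vartheta,\nu)$ form a closed system with $n=4$ and $m=2$.

The first two rows of $\Omega$ form an invertible matrix. Otherwise $e_3\in\operatorname{range}\Omega$, so $\bar Je_3\in\operatorname{range}W$. Because $J_b$ is diagonal, this would give $e_3\in\operatorname{range}W$. The linearization is therefore equivalent to two double integrators, and Assumption 1 holds. Assumption 2 holds for efficient model constants.

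At $\vartheta=0$, the next pitch angle is $\Delta t(\omega_2\cos\phi-\omega_3\sin\phi)$. For a fixed small $\nu$ with $\omega_2\ne0$, this is not a linear-fractional function of $\phi$. By Corollary 1 the system is nonprojective, so Theorems 2 and 3 apply. ∎

Both two-wheel geometries used in [3] satisfy the condition on $W$. The corollaries concern the model with the time-varying polytopes constructed above. They make no claim about the particular constant bounds simulated in [3].

## V. Conclusions

Under Assumption 1, and for time-varying polytopic constraints near the equilibrium, the guarantee that local minimizers solve DCOC extends from linear systems to projective systems, after a change of variables, and no further. For every nonprojective system, one family of instances forces exponentially many spurious local minimizers in every exact continuous formulation. If the system can be evaluated in polynomial time, even a coarse approximation of the maximum time-before-exit is NP-hard. Guarantees for such systems must therefore use more than convexity of the constraints and closeness to the equilibrium, for example a feasibility margin or a special constraint structure. The classification for constant constraints, and for $d=1$, is not settled here.
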